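# Warm-Started RMax for Multi-Agent Multi-Armed Bandits: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bargiacchi et al. claim that multi-agent RMax (MARMax) finds an ε-optimal joint action with probability 1−δ, in a number of pulls linear in the size of the largest local reward function. We show that this theorem is false as stated, so it cannot be given a simpler proof. On an instance with binary actions, MARMax fails with probability above 0.95 where at most 0.1 is promised. No choice of its parameter gives both the claimed accuracy and the claimed number of pulls.

We then prove that a modified algorithm meets both claims in full. It keeps the estimates and the greedy choice of MARMax, but starts with uniform pulls, works in batches, and recommends the action of a random batch. The proof takes about a page and uses only the inequalities of Hoeffding, Jensen and Markov. We also prove a corrected bound for the unmodified algorithm.

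## KEYWORDS

PAC bounds, multi-agent bandits, coordination graphs, greedy algorithms, counterexamples

## 1 INTRODUCTION

Picture a city that wants to retime its traffic lights. The flow along a street depends on the lights at its two ends, and the city cares about the total flow. It can try different joint settings during a trial period, after which it must commit to one. The obvious choice is the setting that looked best. But with so many settings to choose from, the one that looked best has probably also been lucky.

This is best-arm identification in a *multi-agent multi-armed bandit (MAMAB)*. Bargiacchi et al. [3] propose two algorithms for it, MARMax and MAVMax, and state a PAC bound as their main result (their Theorem 3.1). Their argument applies Hoeffding's inequality to the recommended action as though that action had been fixed in advance. Since it is selected using the same samples, the argument overlooks the luck of the winner.

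In this paper, we show that the gap cannot be closed, and we repair the theorem in two ways. Our main result, Theorem 3.1, keeps the claimed accuracy, confidence and order of sample complexity, and changes the algorithm. Theorem 3.2 keeps the algorithms and increases the number of samples. Theorem 4.1 shows that one of these concessions is unavoidable.

The main proof rests on one observation. Pulling an action replaces the estimates that led to it, so each estimate can misrepresent the chosen action in at most one round. A random round therefore sees errors of average size rather than the largest errors, and no union bound over actions is needed.

## 2 BACKGROUND

We use the model of [3].

**Definition 2.1.** A MAMAB consists of $N$ agents with finite action sets, and $\rho$ local reward functions. Function $e$ depends on a joint action $\mathbf a$ only through the *local action* $\mathbf a^e$ of a fixed subset of the agents. Pulling $\mathbf a$ reveals, for each $e$, an independent reward in $[0,r^e_{\max}]$ with unknown mean $\mu^e(\mathbf a^e)$. The mean team reward is $\mu(\mathbf a)=\sum_e\mu^e(\mathbf a^e)$.

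If each agent has at most $A$ actions and each function involves at most $c$ agents, then each function has at most $K=A^c$ local actions. We discard functions with $r^e_{\max}=0$ and write

$$R=\sum_e r^e_{\max},\qquad p_e=\frac{r^e_{\max}}{R},\qquad \kappa=\sum_e p_e^2\ \ge\ \frac1\rho .$$

Fix an optimal joint action $\mathbf a_*$, and let $\Delta(\mathbf a)=(\mu(\mathbf a_*)-\mu(\mathbf a))/R$. For $\varepsilon,\delta\in(0,1)$, an algorithm is *PAC*$(\delta,\varepsilon)$ if, on every instance, its output has $\Delta\le\varepsilon$ with probability at least $1-\delta$. This is the criterion of [3, Section 4.4].

As usual [11], we draw the rewards in advance. Each local action $x$ of each function $e$ has its own i.i.d. stream, whose $k$-th entry is revealed on the $k$-th pull that uses it. The streams are independent of each other and of the algorithm's random draws.

Following RMax [4], MARMax calls a local action *known* once it has $m$ samples. Its estimate after $k$ samples is

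$$\hat\mu^e(x)=\begin{cases}r^e_{\max}&\text{if }k<m,\\ \text{the mean of the }k\text{ samples}&\text{if }k\ge m.\end{cases}\tag{1}$$

After one random pull, MARMax repeatedly computes a maximiser of $\hat\mu(\mathbf a)=\sum_e\hat\mu^e(\mathbf a^e)$, for example by variable elimination [8]. It returns the maximiser if all its components are known, and pulls it otherwise. MAVMax differs only for $k<m$, where it averages the $k$ samples together with $m-k$ copies of $r^e_{\max}$.

Theorem 3.1 of [3] asserts that MARMax with threshold $m_0$ is PAC$(\delta,\varepsilon)$ and uses $n$ pulls, where

$$m_0=\left\lceil\frac{\kappa\ln(2/\delta)}{2\varepsilon^2}\right\rceil,\qquad n=O\!\left(\frac{\kappa\rho K\ln(2/\delta)}{\varepsilon^2}\right).\tag{2}$$

Our main tool is Hoeffding's inequality [10]. If $\bar Y_k$ is the mean of $k$ i.i.d. variables in $[0,1]$ with expectation $\nu$, then for $s>0$ each of $P(\bar Y_k-\nu\ge s)$ and $P(\nu-\bar Y_k\ge s)$ is at most $\exp(-2ks^2)$.

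## 3 WARM-STARTED MULTI-AGENT RMAX

Algorithm 1 describes *warm-started MARMax (W-MARMax)*. Ties may be broken arbitrarily.

> **Algorithm 1** W-MARMax
>
> **Input:** A MAMAB and an integer $m\ge1$. The estimates (1) are updated after every pull.
>
> 1. Pull $4Km$ independent, uniformly random joint actions.
> 2. **for** $t=1,\dots,K$: choose $\mathbf a_t\in\arg\max_{\mathbf a}\hat\mu(\mathbf a)$ and pull it $m$ times.
> 3. **return** $\mathbf a_\tau$, where $\tau$ is drawn uniformly from $\{1,\dots,K\}$.

Let $d_{e,x}(k)\in[0,1]$ be the error $|\hat\mu^e(x)-\mu^e(x)|/r^e_{\max}$ of the estimate (1), computed from the first $k$ entries of the stream of $(e,x)$. Let $w_{e,x}$ be the number of entries revealed in line 1. At the start of any round of line 2, the sample count of $(e,x)$ has the form $w_{e,x}+jm$. We add up a cost for the errors at all these counts, whether or not the algorithm reaches them:

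$$Z_{e,x}=\sum_{j\ge0}\varphi\big(d_{e,x}(w_{e,x}+jm)\big),\qquad\text{where }\varphi(s)=\cosh(ms^2)-1 .$$

The function $\varphi$ is non-negative, increasing and convex on $[0,\infty)$.

*Each local action has bounded expected cost.* We fix $(e,x)$ and drop it from the notation. For fixed integers $i\ge1$ and $k\ge im$, Hoeffding's inequality gives $P(m\,d(k)^2>u)\le2\exp(-2iu)$. Integrating this tail,

$$\mathbb E\,\varphi(d(k))\le\int_0^\infty2\sinh(u)\exp(-2iu)\,du=\frac1{2i-1}-\frac1{2i+1}.\tag{3}$$

The count $w$ is independent of the stream, so we may condition on it. The counts $w+jm$ that are at least $m$ are, in increasing order, at least $m,2m,3m,\dots$. Since (3) telescopes, they contribute at most $1$ to $\mathbb EZ$.

One further term is present when $w<m$, and it is at most $\varphi(1)\le\exp(m)/2$. Each pull in line 1 uses $x$ with probability at least $1/K$, and $1-\exp(-1)\ge1/2$. By Markov's inequality,

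$$P(w<m)\le\exp(m)\,\mathbb E\exp(-w)\le\exp(m)\Big(1-\frac1{2K}\Big)^{4Km}\le\exp(-m).$$

This term therefore contributes at most $1/2$, and

$$\mathbb EZ_{e,x}\le3/2.\tag{4}$$

*These costs pay for all rounds.* Let $d^t_{e,x}$ be the error of $(e,x)$ at the start of round $t$. At that moment $\hat\mu(\mathbf a_t)\ge\hat\mu(\mathbf a_*)$, so

$$\Delta(\mathbf a_t)\le\sum_ep_e\big(d^t_{e,\mathbf a_*^e}+d^t_{e,\mathbf a_t^e}\big).$$

The $p_e$ sum to one, so Jensen's inequality gives

$$\varphi\big(\Delta(\mathbf a_t)/2\big)\le\frac12\sum_ep_e\Big(\varphi\big(d^t_{e,\mathbf a_*^e}\big)+\varphi\big(d^t_{e,\mathbf a_t^e}\big)\Big).$$

The first cost in the bracket is a term of $Z_{e,\mathbf a_*^e}$. The second is a term of $Z_{e,\mathbf a_t^e}$. No term appears in the second position twice, because round $t$ advances the count of $(e,\mathbf a_t^e)$ by $m$. Averaging over the rounds, we obtain

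$$\frac1K\sum_{t=1}^K\varphi\big(\Delta(\mathbf a_t)/2\big)\le\frac12\sum_ep_e\Big(Z_{e,\mathbf a_*^e}+\frac1K\sum_xZ_{e,x}\Big).\tag{5}$$

No index on the right depends on the data, and each sum over $x$ has at most $K$ terms. By (4), the right side has expectation at most $3/2$. Hence $\mathbb E\cosh(m\Delta(\mathbf a_\tau)^2/4)\le5/2$. Since $\exp(u)\le2\cosh(u)$, Markov's inequality yields

$$P\big(\Delta(\mathbf a_\tau)>\varepsilon\big)\le5\exp(-m\varepsilon^2/4).\tag{6}$$

This proves our main result.

**Theorem 3.1.** *For every MAMAB and all $\varepsilon,\delta\in(0,1)$, W-MARMax with*

$$m=\left\lceil\frac{4\ln(5/\delta)}{\varepsilon^2}\right\rceil$$

*is PAC$(\delta,\varepsilon)$. It performs $A^c$ maximisations, and its number of pulls is*

$$n=5A^cm=O\!\left(\frac{A^c\ln(2/\delta)}{\varepsilon^2}\right).$$

When all reward ranges are equal, $\kappa\rho=1$ and this is the order claimed in (2). Otherwise it improves on (2) by the factor $\kappa\rho$, which can approach $\rho$.

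We now turn to the unmodified MARMax and MAVMax. Their sample counts are adaptive, so we need the standard maximal form of Hoeffding's inequality:

$$P\Big(\sup_{k\ge m}|\bar Y_k-\nu|>s\Big)\le2\exp(-2ms^2).\tag{7}$$

To verify it, recall Hoeffding's lemma, $\mathbb E\exp(\lambda(Y-\nu))\le\exp(\lambda^2/8)$ for all real $\lambda$ [10]. It makes both processes $\exp(\pm4sk(\bar Y_k-\nu)-2ks^2)$ non-negative supermartingales started at 1. By Ville's inequality, such a process ever exceeds $u$ with probability at most $1/u$ [11]. On the event in (7), one of the two exceeds $\exp(2ms^2)$.

Let $W_e=\max_x\sup_{k\ge m}d_{e,x}(k)$. These variables are independent. By (7) and a union bound over $x$,

$$\mathbb E\exp(mW_e^2)\le1+\int_0^\infty\exp(u)\cdot2K\exp(-2u)\,du\le3K.$$

In both algorithms, the estimate of an unknown local action is at least the mean of the first $m$ entries of its stream. So no estimate is too low by more than $r^e_{\max}W_e$, and no known estimate is too high by more than that. The output is a maximiser with known components, so its gap satisfies $\Delta\le2\sum_ep_eW_e$.

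Put $\theta_e=p_e/(p_e+\kappa)\in(0,1)$, so that $\sum_ep_e^2/\theta_e=2\kappa$ and $\sum_e\theta_e\le1/\kappa$. By Cauchy–Schwarz, $\Delta^2\le8\kappa\sum_e\theta_eW_e^2$. Independence and Jensen's inequality give

$$\mathbb E\exp\Big(\frac{m\Delta^2}{8\kappa}\Big)\le\prod_e\big(\mathbb E\exp(mW_e^2)\big)^{\theta_e}\le(3K)^{1/\kappa}.$$

Hence $P(\Delta>\varepsilon)\le(3K)^{1/\kappa}\exp(-m\varepsilon^2/(8\kappa))$. Finally, every pull samples an unknown local action, which can happen at most $m\rho K$ times. We have proved the following.

**Theorem 3.2.** *MARMax and MAVMax are PAC$(\delta,\varepsilon)$ when run with*

$$m=\left\lceil\frac{8\big(\kappa\ln(1/\delta)+\ln(3A^c)\big)}{\varepsilon^2}\right\rceil,$$

*and they stop after at most $m\rho A^c$ pulls.*

Up to constants, it therefore suffices to add $\ln(3A^c)/\varepsilon^2$ to the threshold $m_0$.

## 4 COUNTEREXAMPLES

We test the claim (2) on three environments that can be analysed by hand. All have $r^e_{\max}=1$, so $\kappa=1/\rho$. The arguments apply to both MARMax and MAVMax, with any tie-breaking rule.

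### 4.1 Many Agents

Take $\varepsilon=\delta=0.1$ and $\rho\ge150$ agents, each with its own reward function and two actions. The *safe* action always pays $1/4$. The *coin* pays 0 or 1 with equal probability, and is optimal. The prescribed threshold is $m_0=\lceil50\ln(20)/\rho\rceil=1$.

Consider an agent whose coin stream begins with 0. Until the coin is tried, it is unknown and cannot be recommended. Once it is tried, its estimate is 0, and no maximiser uses it again. This agent is therefore recommended the safe action, at a loss of $1/4$.

The number $B$ of such agents is Binomial$(\rho,1/2)$, and $\Delta\ge B/(4\rho)$. By Hoeffding's inequality,

$$P(\Delta>0.1)\ge P(B>0.4\rho)\ge1-\exp(-\rho/50)>0.95 .$$

### 4.2 Many Actions

Let $\varepsilon\le0.1$ and $\delta\le1/2$, and let $m$ be arbitrary. Take one agent with one reward function and $K\ge2$ actions. One action always pays $1/2-\varepsilon$. The others are coins with success probability $q=1/2-3\varepsilon$, so recommending a coin is a failure.

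With $\rho=1$, only unknown actions are pulled. Every estimate is therefore always at least the mean of the first $m$ entries of its stream. Call a coin *lucky* if this mean is at least $1/2$. If any coin is lucky, the recommended action has estimate at least $1/2$, and so it is a coin.

Let $\pi$ be the probability that a given coin is lucky. Let $P_q$ and $P_{1/2}$ be the laws of $m$ tosses of that coin and of a fair coin. A fair coin is lucky with probability at least $1/2$, so Cauchy–Schwarz gives

$$\frac14\le\pi\sum_{y\in\{0,1\}^m}\frac{P_{1/2}(y)^2}{P_q(y)}=\frac{\pi}{(4q(1-q))^m}=\frac{\pi}{(1-36\varepsilon^2)^m}.$$

Since $1-u\ge\exp(-2u)$ on $[0,1/2]$, we get $\pi\ge\exp(-72m\varepsilon^2)/4$.

The algorithm succeeds with probability at most $(1-\pi)^{K-1}\le\exp(-(K-1)\pi)$. To reach $1-\delta\ge\exp(-2\delta)$, it needs $(K-1)\pi\le2\delta$, and hence

$$m\ge\frac1{72\varepsilon^2}\ln\frac{K-1}{8\delta}.\tag{8}$$

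### 4.3 Zero Rewards

Suppose that every reward is 0. An estimate is then positive exactly when its local action is unknown, so the algorithms stop only when all local actions are known. With one agent and $K$ actions, this takes $mK$ pulls.

Now take $N$ agents with binary actions, and one reward function for each pair of agents. Every two agents must take different actions in some pull. Their $N$ action sequences are thus distinct, so $n\ge\log_2N$ for every $m\ge1$. Here $K=4$ and $\kappa\rho=1$, so the bound on $n$ in (2) does not depend on $N$.

### 4.4 Discussion

The three environments establish the following. Part (iii) combines (8) with the count of $mK$ pulls in Section 4.3.

**Theorem 4.1.** *For both MARMax and MAVMax:*

*(i) With $m=m_0$, the algorithm is not PAC$(0.1,0.1)$, even for $A=2$ and $c=1$.*

*(ii) For any choice of $m$, the bound on $n$ in (2) fails, even for $A=c=2$.*

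*(iii) Let $\varepsilon\le0.1$ and $\delta\le1/2$. If a threshold $m$ makes the algorithm PAC$(\delta,\varepsilon)$ for one agent with one reward function and $K\ge2$ actions, then on some such instance it uses at least $\frac{K}{72\varepsilon^2}\ln\frac{K-1}{8\delta}$ pulls.*

The failure does not depend on how the guarantee in [3] is read. Requiring $\mu(\mathbf a)\ge(1-\varepsilon)\mu(\mathbf a_*)$ is stronger than requiring $\Delta(\mathbf a)\le\varepsilon$, so that version also fails. So does the claim that the recommended action is accurately estimated [3, Equation 4]. In Section 4.2, with $m=m_0$ and $K\to\infty$, its estimate is too high by at least $3\varepsilon$ with probability tending to one.

None of this contradicts the experiments in [3], which concern particular benchmarks rather than the worst case.

## 5 RELATED WORK

The problem, the estimates (1), the target bound and the count $m\rho K$ come from Bargiacchi et al. [3]. We know of no earlier correction of their theorem. Vannella et al. [14] study instance-specific sample complexity for identifying an optimal joint action in a MAMAB.

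For a single agent, Median Elimination [7] needs $O(K\varepsilon^{-2}\ln(1/\delta))$ pulls, and Hassidim et al. [9] greatly improve its constant. This order is optimal for small $\varepsilon$ and $\delta$ [13], so the order in Theorem 3.1 cannot be improved in general. Both methods discard arms over a schedule of phases. This does not transfer directly to MAMABs, where a poor local action may belong to the best joint action. It is also known that uniform sampling alone loses a factor $\ln K$ (see [12, 16]). Section 4.2 is an instance of that effect.

The closest algorithm to ours is the explore-first greedy procedure of Li, Fan and Hong [12]. They show that a greedy phase after uniform sampling removes the factor $\ln K$, and they also consider batches. Their analysis uses boundary-crossing times for unstructured Gaussian arms. It is asymptotic in the number of arms, and assumes a fixed gap or a bounded number of good arms.

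Two further ingredients are borrowed. Recommending a randomly chosen past action is the standard passage from cumulative to simple regret [5]. Charging the optimal arm for its worst error, and the played arms for their summed errors, follows the analysis of MOSS [1, 11], which Ye et al. [15] extend to semi-bandits.

A MAMAB is itself a combinatorial semi-bandit. For equal reward ranges, the regret bound of Audibert et al. [2] therefore gives an expected gap of order $\sqrt{K/n}$. Chen et al. [6] note the same reduction for matroids. This is the nearest valid route we know to a bound like Theorem 3.1, and we do not claim the rate $K/\varepsilon^2$ as new. That route needs importance-weighted estimates, mirror descent over the convex hull of the joint actions, and a further step to boost the confidence. Our contribution is to replace all three by the telescoping sum (3) and the counting inequality (5).

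## 6 CONCLUSION

The PAC theorem stated for MARMax is false, and no choice of threshold restores it. With a larger threshold, MARMax and MAVMax are PAC but use more pulls than claimed. With a uniform warm start, batches and a randomly chosen recommendation, the same estimates achieve the claimed sample complexity on every MAMAB, by a short and elementary proof.

We have not optimised the constants. We also leave open the exact worst-case number of pulls of the unmodified algorithms on general coordination graphs.

## REFERENCES

[1] J.-Y. Audibert and S. Bubeck. 2009. Minimax policies for adversarial and stochastic bandits. In *COLT*.

[2] J.-Y. Audibert, S. Bubeck, and G. Lugosi. 2014. Regret in online combinatorial optimization. *Mathematics of Operations Research* 39, 1, 31–45.

[3] E. Bargiacchi, R. Avalos, T. Verstraeten, P. Libin, A. Nowé, and D. M. Roijers. 2022. Multi-agent RMax for multi-agent multi-armed bandits. In *Adaptive and Learning Agents Workshop (ALA)*.

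[4] R. I. Brafman and M. Tennenholtz. 2002. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR* 3, 213–231.

[5] S. Bubeck, R. Munos, and G. Stoltz. 2009. Pure exploration in multi-armed bandits problems. In *ALT*.

[6] L. Chen, A. Gupta, and J. Li. 2016. Pure exploration of multi-armed bandit under matroid constraints. arXiv:1605.07162.

[7] E. Even-Dar, S. Mannor, and Y. Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7, 1079–1105.

[8] C. Guestrin, D. Koller, and R. Parr. 2002. Multiagent planning with factored MDPs. In *Advances in Neural Information Processing Systems*, 1523–1530.

[9] A. Hassidim, R. Kupfer, and Y. Singer. 2020. An optimal elimination algorithm for learning a best arm. arXiv:2006.11647.

[10] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 301, 13–30.

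[11] T. Lattimore and C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

[12] Z. Li, W. Fan, and L. J. Hong. 2023. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.

[13] S. Mannor and J. N. Tsitsiklis. 2004. The sample complexity of exploration in the multi-armed bandit problem. *JMLR* 5, 623–648.

[14] F. Vannella, A. Proutiere, and J. Jeong. 2023. Best arm identification in multi-agent multi-armed bandits. In *ICML*.

[15] Z. Ye, R. Wang, X. Liu, and S. Li. 2025. Near-optimal regret for efficient stochastic combinatorial semi-bandits. arXiv:2508.06247.

[16] Y. Zhao, C. Stephens, C. Szepesvári, and K.-S. Jun. 2023. Revisiting simple regret: fast rates for returning a good arm. In *ICML*. arXiv:2210.16913.
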